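\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Truthful Sponsored Search Auctions with a Shared Click Model:\\
$\tilde O(\sqrt{dT})$ Regret, Polylogarithmic in the Number of Advertisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-slot pay-per-click auctions in which $n$ advertisers bid once and the platform learns context-dependent click-through rates over $T$ rounds. When all ads share one $d$-dimensional linear click model, \emph{SupLinUCB} has regret $\tilde O(\sqrt{dT})$ with only logarithmic dependence on $n$, but it ignores incentives. Existing ex-post truthful mechanisms with $\sqrt T$ regret learn about each advertiser separately, so their regret is polynomial in $n$.

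We show that sharing the model is compatible with exact truthfulness. Our randomized mechanism \emph{M-TwinLCB} is truthful, in expectation over its own randomness, for every realization of contexts and clicks, and it is ex-post individually rational. For a known horizon, contexts fixed in advance, and stochastic clicks with a parameter of norm at most $B$, its expected welfare regret is $O(\sqrt{dT}\ln^{12}(nTB))$. This matches the non-strategic lower bound up to polylogarithmic factors. The result is a reduction to predictors that may abstain, and it also covers kernel models and finite classes of bounded eluder dimension. The mechanism trains two independent predictor hierarchies on noisy bids and softens the auction at the scale where they disagree.
\end{abstract}

\section{Introduction}

A search engine, which we call the \emph{center}, fills an ad slot for each arriving user. The best ad maximizes the product of two quantities. One is the value of a click, which only the advertiser (the \emph{agent}) knows. The other is the click-through rate (CTR), which depends on the user and must be learned by showing ads. The center therefore faces a contextual multi-armed bandit (ConMAB) problem in which the arms bid.

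Without contexts, the cost of incentives is well understood. Deterministic ex-post truthful mechanisms have regret of order $T^{2/3}$ \cite{BSS14,DK09}. Randomized ones achieve $\tilde O(\sqrt{nT})$, because every ex-post monotone allocation rule can be equipped with suitable payments \cite{BKS15}.

Abhishek, Jain and Gujar \cite{AJG20} brought this approach to contexts by adapting \emph{SupLinUCB} \cite{Chu11}. In doing so they changed its model. \emph{SupLinUCB} learns one parameter vector common to all arms, whereas they learn a separate vector for each agent. They state a regret bound of $O(n^2\sqrt{dT\log T})$ and attribute a factor $n$ to truthfulness. The change of model matters. A platform with many ads relies on clicks on one ad to predict clicks on others, and with a common parameter the non-strategic regret is only polylogarithmic in $n$. A mechanism that learns ads one at a time guarantees nothing once $n\ge T$. This leaves a basic question: \emph{can a truthful auction generalize across advertisers at the non-strategic rate?}

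The obstacle is that a bid changes the training data. With a shared model, the data on any ad move the estimates of all ads, in either direction. Ex-post truthfulness must survive this for every click realization, including those that the model fits badly.

\subsection*{Contributions}
We answer the question positively, up to polylogarithmic factors. Throughout, there is one slot, bids are submitted once, and $T$ is known.
\begin{itemize}
\item We design an allocation rule, \emph{TwinLCB}, on top of CTR predictors that may abstain. For every sequence of contexts and clicks, an agent's probability of being shown in each round is nondecreasing in its bid (Theorem~\ref{thm:mono}). This holds however inaccurate the predictors are.
\item If contexts are fixed in advance, clicks are stochastic, and the predictors have complexity $D$ (Definition~\ref{def:pred}), then \emph{TwinLCB} has expected regret $O(\sqrt{DT}\ln^{11}(nT))$ (Theorem~\ref{thm:regret}). The resampling procedure of \cite{BKS15}, which uses random rebates, turns it into an ex-post truthful mechanism with the same bound (Theorem~\ref{thm:mech}).
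\item For the shared linear model this gives $\tilde O(\sqrt{dT})$ regret in polynomial time, where $\tilde O$ hides only powers of logarithms. The non-strategic lower bound is $\Omega(\sqrt{dT})$ for $d^2\le T$ \cite{Chu11}. We obtain analogous upper bounds for kernel models and for finite classes of bounded eluder dimension (Corollary~\ref{cor:main}).
\end{itemize}
To our knowledge, no ex-post truthful mechanism was known for the shared linear model with regret $\sqrt T\cdot\mathrm{poly}(d,\log n,\log T)$.

\section{Preliminaries}

\subsection{Model and Notation}
There are $n\ge2$ agents and $T\ge2$ rounds. Agent $i$ has a private value $v_i\in[0,1]$ per click and submits a bid $b_i\in[0,1]$ before the first round. In round $t$:
\begin{enumerate}
\item The center observes features $x_{t,1},\dots,x_{t,n}\in\mathcal X$, where $x_{t,i}$ describes the user together with ad $i$.
\item It shows one agent $I_t$.
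\item It observes $\rho_{t,I_t}\in\{0,1\}$, which indicates a click, and charges $I_t$.
\end{enumerate}
The features are arbitrary but fixed in advance. The table $\rho\in\{0,1\}^{T\times n}$ is the \emph{click realization}. An agent's utility is $v_i$ times its number of clicks, minus its payments.

For regret bounds only, we assume that the rows of $\rho$ are independent and that $\E\rho_{t,i}=\mu_{t,i}=f(x_{t,i})$. Here $f$ is an unknown member of a known class $\mathcal F$ of functions $\mathcal X\to[0,1]$. The regret is
\[
\Reg_T=\E\sum_{t=1}^T\Big(\max_i b_i\mu_{t,i}-b_{I_t}\mu_{t,I_t}\Big).
\]
Under truthful bidding it is the loss in social welfare. In the \emph{shared linear model}, $x_{t,i}\in\mathbb R^d$, $\|x_{t,i}\|\le1$ and $f(x)=\langle\theta,x\rangle$, where $\|\theta\|\le B$ for a known $B\ge1$.

\subsection{Game Theoretic Properties}
In this subsection the features and $\rho$ are fixed, and expectations are over the center's own randomness.

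\begin{definition}
An allocation rule is \textbf{ex-post monotone} if, for all features, all $\rho$, all $i$ and all bids $b_{-i}$ of the others, the expected number of clicks of $i$ is nondecreasing in $b_i$.
\end{definition}

\begin{definition}
A mechanism is \textbf{ex-post incentive compatible (EPIC)} if, for all features, all $\rho$, all $i$ and all $b_{-i}$, the bid $b_i=v_i$ maximizes the expected utility of $i$. It is \textbf{ex-post individually rational (EPIR)} if a truthful agent has nonnegative utility in every realization.
\end{definition}

\begin{theorem}[{\cite[Theorem 4.5]{BKS15}}]\label{thm:bks}
Let $\mathcal A$ be ex-post monotone and $\delta\in(0,1)$. Independently for each $i$, set $\tilde b_i=b_i$ with probability $1-\delta$. Otherwise resample $\tilde b_i=b_iU_i^{1/(1-\delta)}$, with $U_i$ uniform on $[0,1]$. Run $\mathcal A$ on $\tilde b$. For each click, charge agent $i$ the amount $b_i$ if it was not resampled, and $b_i(1-1/\delta)$ if it was. This mechanism is EPIC and EPIR.
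\end{theorem}

The closest earlier work is \cite{AJG20}. It omits the monotonicity proof for its \emph{SupLinUCB}-based rule, and we do not rely on that result. Chen, Feng and Zhao \cite{CFZ26} point out that bid-dependent active sets leave a gap in a related argument for reverse auctions \cite{PDPG26}. Their own exactly truthful mechanism, like that of \cite{GLT12}, explores independently of the bids and has regret of order $T^{2/3}$. Other contextual results concern single-round incentives \cite{ZL23} or approximate truthfulness \cite{XKA23}. Recently, Hu and Simchi-Levi \cite{HSL26} gave an ex-post monotone rule with regret $O(\sqrt{nT\log n})$ against the best fixed agent under adversarial clicks. They list optimal monotone rules for linear bandits as an open direction.

Several of our ingredients are borrowed. Layered learning with separate samples comes from \cite{Auer02,Chu11}, and designated learning rounds come from \cite{BKS15}. Limiting the influence of a bid by randomization comes from differential privacy \cite{MT07}, and Nissim et al.\ \cite{NST12} outweigh that influence with a strictly truthful component. The proof in \cite{HSL26} also weighs the direct effect of a bid against its effect through learning. What we believe to be new is the comparison of two independent hierarchies and the accompanying exploration step. Together they make this weighing possible without a factor polynomial in $n$.

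\subsection{Selective Predictors}
A \emph{selective predictor} is a deterministic procedure that holds a list of at most $T$ training pairs (feature, click). Given a query $x$, it either answers with a number or abstains. We use a variance-sensitive form of ``knows what it knows'' learning \cite{LLW08}.

\begin{definition}\label{def:pred}
The class $\mathcal F$ has \textbf{predictors of complexity $D\ge1$} if, for every \emph{accuracy} $\alpha\in[1/T,1]$ and \emph{scale} $\nu\in[1/T,1]$, there is a selective predictor with the following properties.
\begin{itemize}
\item[(P1)] Whether it abstains depends on the query and the training features, but not on the clicks.
\item[(P2)] Call $x_1,\dots,x_N$ \emph{admissible} if, for each $s$, it abstains on $x_s$ when trained on $x_1,\dots,x_{s-1}$. Every admissible sequence has $N\le D/(\alpha^2\nu)$.
\item[(P3)] Fix $f\in\mathcal F$, an admissible sequence with all $f(x_s)\le\nu$, and a query $x$ that is answered. If the clicks are independent with means $f(x_s)$, then the answer is within $\alpha\nu$ of $f(x)$ with probability at least $1-(nT)^{-5}$.
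\end{itemize}
\end{definition}

The next two lemmas use standard techniques: uncertainty-weighted regression \cite{ZHZZG23} and the counting argument of \cite{RVR13}. Both apply Bernstein's inequality. It says that a sum of independent centered variables, each bounded by $c$ and with total variance at most $V$, exceeds $\sqrt{2V\lambda}+2c\lambda/3$ with probability at most $e^{-\lambda}$.

\begin{lemma}\label{lem:linear}
Let the features lie in the unit ball of a Hilbert space, and let $f=\langle\theta,\cdot\rangle$ with $\|\theta\|\le B$. Let $\gamma\ge1$ bound $\ln\det(I+B^2TG)$ for every Gram matrix $G$ of at most $T$ features. Then there are predictors of complexity $32\gamma\ln(2(nT)^5)$. In $\mathbb R^d$ one may take $\gamma=d\ln(1+B^2T^2)$.
\end{lemma}
\begin{proof}
Put $\lambda=\ln(2(nT)^5)$ and $\eta=\frac\alpha4\sqrt{\nu/\lambda}$. Start from $A=(\nu/B^2)I$, and abstain on $x$ exactly when $\|x\|_{A^{-1}}>\eta$. On receiving a pair $(x_s,\rho_s)$, set $\omega_s=\eta/\|x_s\|_{A^{-1}}<1$ and add $\omega_s^2x_sx_s^\top$ to $A$. Answer with $x^\top A^{-1}\sum_s\omega_s^2\rho_sx_s$. Property (P1) is clear.

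Each update multiplies the determinant of $(B^2/\nu)A$ by $1+\eta^2$, and this determinant never exceeds $e^\gamma$. Hence $N\le2\gamma/\eta^2$, which is (P2).

The error of an answer is
\[
\sum_sc_s\big(\rho_s-f(x_s)\big)-\frac{\nu}{B^2}\,x^\top A^{-1}\theta,
\qquad c_s=\omega_s^2\,x^\top A^{-1}x_s .
\]
Since $A$ only grows, $\|\omega_sx_s\|_{A^{-1}}\le\eta$, so $|c_s|\le\eta^2$. Also $\sum_sc_s^2\le\|x\|_{A^{-1}}^2\le\eta^2$, and each click has variance at most $\nu$. With probability at least $1-2e^{-\lambda}$, the error is therefore at most $\eta\sqrt{2\nu\lambda}+\frac23\eta^2\lambda+\eta\sqrt\nu<\alpha\nu$ in absolute value.
\end{proof}

A point $x$ is \emph{$\zeta$-independent} of a list if some $f',f''\in\mathcal F$ have squared distance at most $\zeta^2$ on the list and differ by more than $\zeta$ at $x$. The \emph{eluder dimension} $\dim_E(\mathcal F,\zeta)$ is the greatest length of a sequence in which, for some $\zeta'\ge\zeta$, every point is $\zeta'$-independent of its predecessors \cite{RVR13}.

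\begin{lemma}\label{lem:eluder}
A finite class with $\dim_E(\mathcal F,T^{-2})\le d_E$, where $d_E\ge1$, has predictors of complexity $12d_E\ln(|\mathcal F|(nT)^5)$.
\end{lemma}
\begin{proof}
Put $\lambda=\ln(|\mathcal F|(nT)^5)$. The \emph{candidates} are the functions in $\mathcal F$ that are at most $\nu$ on all training features. Abstain on $x$ if two candidates have squared distance at most $11\nu\lambda$ on the training features and differ by more than $\alpha\nu$ at $x$. Otherwise answer with a least-squares candidate $\hat f$, or with $0$ if there is no candidate. Property (P1) is clear.

For (P2), put each $x_s$ into the first bucket of which it is $\alpha\nu$-independent. The pair that caused the abstention has squared distance above $(\alpha\nu)^2$ on every bucket that $x_s$ skips. So at most $11\lambda/(\alpha^2\nu)+1$ buckets are used, and each holds at most $d_E$ points.

For (P3), the true $f$ is a candidate. Let $h=\hat f-f$ and $Z=\sum_sh(x_s)^2$, and note that $|h(x_s)|\le\nu$. By optimality of $\hat f$, Bernstein's inequality and a union bound over the candidates, with probability at least $1-(nT)^{-5}$,
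\[
Z\le2\sum_sh(x_s)\big(\rho_s-f(x_s)\big)\le2\sqrt{2\nu\lambda Z}+\tfrac43\nu\lambda .
\]
Then $Z\le11\nu\lambda$, so $|h(x)|\le\alpha\nu$ at every answered query.
\end{proof}

\section{\emph{M-TwinLCB}: A Truthful ConMAB Mechanism}

We present the allocation rule, bound its regret, prove its monotonicity, and then add payments.

\subsection{\emph{TwinLCB}: The Allocation Rule}
The rule maintains two independent \emph{chains} of lower confidence bounds on the log-CTRs. Level $k$ of a chain sees the bids only through noise of scale $w_k$, and it may change the estimates only by an amount much smaller than $w_k$. The noise limits how fast a bid can change the distribution of the estimates. This limit is not enough by itself, since a sharp auction has no slack to absorb even a slow change.

The second chain supplies the slack. If the noise at some level can swing an agent's outcome, then two independent chains sometimes disagree. When they do, the rule runs a softer auction, in which a higher bid strictly helps. Under stochastic clicks, with high probability the chains disagree only when some predictor has abstained, so this costs little welfare.

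\paragraph{Parameters.} Let
\[
L=\lceil\ln(nT)\rceil,\qquad M=200L,\qquad\Gamma=100LM^2,\qquad w_k=\Gamma^{-k},\qquad r_k=w_{k+2}/4 .
\]
If $T<\Gamma^6D$, the rule always shows agent 1. This is monotone and has regret at most $T\le\Gamma^3\sqrt{DT}$. From now on assume $T\ge\Gamma^6D$. Let $K$ be the integer with
\begin{equation}\label{eq:K}
\Gamma^2\sqrt{D/T}\le w_K<\Gamma^3\sqrt{D/T},
\end{equation}
so that $1\le K\le L$. Let $\varepsilon$ be the power of two in $(w_K/2,w_K]$. The \emph{scales} are $1,\frac12,\dots,\varepsilon$, and there are at most $L$ of them. All scales and accuracies used below lie in $[1/T,1]$. For $s\in\mathbb R^n$, the \emph{deficit} of agent $j$ in $s$ is $\max_ls_l-s_j$.

\paragraph{Noisy bids.} Put $\beta_i=\ln\max\{b_i,1/T\}$. A \emph{team} is a triple $(c,k,m)$, with chain $c\in\{1,2\}$, level $k\in\{1,\dots,K\}$ and copy $m\in\{1,\dots,M\}$. Before the first round, each team receives the vector
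\[
y^{c,k,m}=\beta+w_k\,\xi^{c,k,m}.
\]
All coordinates of all the $\xi^{c,k,m}$ are independent, with density
\[
\varphi(z)=\frac M{M+1}\begin{cases}e^{z}&z\le0,\\ e^{-Mz}&z>0.\end{cases}
\]
The $M$ vectors of chain $c$ at level $k$ form \emph{block} $(c,k)$. The short upper tail keeps the maximum over $n$ agents under control. The long lower tail is needed for monotone exploration. Note that
\begin{equation}\label{eq:tails}
\Pr[\xi<z]=\varphi(z)\quad(z\le0),\qquad\Pr[\xi>z]=\varphi(z)/M\quad(z\ge0).
\end{equation}
Let $\mathcal E$ be the event that $|\max_m\xi_i^{c,k,m}|\le\frac1{32}$ and $\min_m\xi_i^{c,k,m}\ge-M$ for all $c,k,i$. By \eqref{eq:tails},
\begin{equation}\label{eq:E}
\Pr[\mathcal E^{\mathsf c}]\le6nKe^{-M/32}\le6nK(nT)^{-6}.
\end{equation}

\paragraph{Predictors.} For each scale there is a \emph{base predictor} of accuracy $r_0/32$. Each team of level $k$ also owns, for each scale, a predictor of accuracy $r_k/32$. When a predictor of accuracy $\alpha$ and scale $\nu$ answers $\hat\mu$, its \emph{bound} is $\ln\max\{\hat\mu-\alpha\nu,\varepsilon\}$.

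The following objects are recomputed in every round, and we omit the index $t$. Ties are broken by agent index.

\paragraph{Calibration.} For each agent $i$, query the base predictors on $x_{t,i}$ in decreasing order of scale. Stop at the first scale $\nu$ at which the predictor abstains, or answers at least $\nu/4$, or $\nu=\varepsilon$. If some agent stops on an abstention, the round is a \emph{calibration round}. Otherwise, let $\nu_i$ be the scale at which $i$ stopped and let $g_{0,i}$ be the bound obtained there. Teams query agent $i$ only through their predictor of scale $\nu_i$.

\paragraph{Scores.} Put $g^c_{-1}=g^c_0=g_0$. For $k\ge1$, let $g^c_{k,i}$ be the largest bound given for $i$ by the teams $(c,k,\cdot)$, clipped to the interval
\begin{equation}\label{eq:clip}
[\,g^c_{k-1,i},\ g^c_{k-1,i}+r_{k-1}\,].
\end{equation}
If all these teams abstain, put $g^c_{k,i}=g^c_{k-1,i}$.

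\paragraph{Requests.} The \emph{leader} of team $(c,k,m)$ is the maximizer of $y^{c,k,m}+g^c_{k-1}$. The team's \emph{window} is the set of agents with deficit at most $w_k$ in that vector. Its \emph{request} is the first agent in the window on which it abstains, if there is one. A request is granted with a probability given by
\[
a(z)=\tfrac1{100}\exp\big(2\min\{1,\max\{0,-z\}\}\big)\in\big[\tfrac1{100},\bar a\big],\qquad\bar a=e^2/100 .
\]

\paragraph{Flags.} Let $\hat y^k_i=\max_my_i^{1,k,m}$. Level $k\ge1$ is \emph{flagged} if $|g^1_{k,i}-g^2_{k,i}|>r_k$ for some agent $i$ whose deficit is at most $w_k/16$ in $\hat y^k+g^1_k$ or in $\hat y^k+g^2_k$. Let $\sigma$ be the first flagged level, with $\sigma=\infty$ if there is none.

\paragraph{Soft auctions.} For $s\in\mathbb R^n$ and $w>0$, let $P(s;w)_i=\max\{s_i-\zeta,0\}/w$, where $\zeta$ is chosen so that the coordinates sum to one. This is the sparsemax distribution \cite{MA16}.

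\begin{algorithm}[ht]
\caption{\emph{TwinLCB}, round $t$}\label{alg}
\begin{algorithmic}[1]
\IF{$t$ is a calibration round}
\STATE Show an agent that stopped on an abstention at the largest such scale.
\STATE Train that base predictor on the result, and end the round.
\ENDIF
\STATE \textbf{Lottery.} With probability $1/T$, show $i$ with probability proportional to $e^{\beta_i}$, and end the round.
\STATE Draw $k\in\{1,\dots,K\}$ with probability $q_k\propto1/w_k$, and toss a fair coin.
\IF{heads}
\STATE \textbf{Explore.} Draw $c$, $m$ and $U\in[0,1]$ uniformly.
\STATE If team $(c,k,m)$ has a request $R$ and $U\le a(\xi^{c,k,m}_R)$, show $R$. Otherwise show its leader.
\STATE If it has a request $R$ and $U\le1/100$, train its predictor of scale $\nu_R$ on the result.
\ELSE
\STATE \textbf{Cross-check.} Put $\ell=k-1$ and draw a \emph{stage} $j$ uniformly from $\{\min(\sigma,\ell),\dots,\ell\}$.
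\STATE Draw $c\in\{1,2\}$ and $h\in\{j-1,j\}$ uniformly, and show an agent drawn from $P(\beta+g^c_h;w_{j+1})$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} assembles these parts. Its level distribution satisfies $w_K/2\le q_kw_k\le w_K$. We refer to the random variables drawn inside the rounds as \emph{coins}. They can be generated in advance, independently of the bids. Two simple facts are used throughout.

\begin{claim}\label{cl:dep}
Fix the features, $\rho$ and the coins. The calibration rounds, the $\nu_i$ and $g_0$ depend on neither the bids nor the noise. In every other round:
\begin{enumerate}
\item the training data, leader and request of team $(c,k,m)$ are functions of $y^{c,k,m}$ and the blocks $(c,u)$ with $u<k$;
\item $g^c_k$ is a function of the blocks $(c,u)$ with $u\le k$;
\item whether level $k$ is flagged is a function of the blocks of levels at most $k$.
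\end{enumerate}
None of these depends on $\beta$ except through the noisy bids.
\end{claim}
\begin{proof}
Calibration involves only the base predictors. For the rest, use induction on $k$ and then on $t$. A team is trained exactly when the coins select it, it has a request, and $U\le1/100$. Since $a\ge1/100$, the requested agent is then shown whatever the true bids are. The observed click is a fixed entry of $\rho$.
\end{proof}

\begin{claim}\label{cl:sparse}
The distribution $P(s;w)$ has the following properties.
\begin{enumerate}
\item[(a)] It is positive on the maximizers of $s$ and zero on agents with deficit at least $w$. Moreover, $P(s;w)_i=1$ if and only if $s_i\ge s_j+w$ for all $j\ne i$.
\item[(b)] $P(s;w)_i$ is nondecreasing and piecewise linear in $s_i$, with slope at most $1/w$. Its right derivative is at least $1/(2w)$ whenever $0<P(s;w)_i<1$.
\item[(c)] Suppose that the coordinates of $s'-s$ lie in an interval of length $\min\{w,w'\}$. If $P(s;w)_i$ and $P(s';w')_i$ both belong to $\{0,1\}$, then they are equal.
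\end{enumerate}
\end{claim}
\begin{proof}
Part (a) follows from the definition. While the support has $N$ elements and contains $i$, the slope in $s_i$ is $(1-1/N)/w$, which gives (b). For (c), if $P(s;w)_i=1$ then $i$ leads by $w$ in $s$. It therefore maximizes $s'$, and $P(s';w')_i>0$. The converse is symmetric.
\end{proof}

\subsection{Regret Analysis of \emph{TwinLCB}}
In this subsection the clicks are stochastic and the predictors satisfy Definition~\ref{def:pred}. For the round under consideration, write
\[
\tilde\mu_i=\max\{\mu_{t,i},\varepsilon\},\qquad\bar g_i=\ln\tilde\mu_i,\qquad W=\max_ie^{\beta_i}\tilde\mu_i\le1,
\]
and let $\Delta_i$ be the deficit of $i$ in $\beta+\bar g$. The regret of the round is at most
\begin{equation}\label{eq:round}
W\Delta_{I_t}+\varepsilon+1/T .
\end{equation}

\begin{lemma}\label{lem:acc}
There is an event $\mathcal E'$ of probability at least $1-1/T$ on which the following holds in every non-calibration round. Every agent has $\tilde\mu_i\le\nu_i\le8\tilde\mu_i$, and every bound given for $i$ at level $k\ge0$ lies in $[\bar g_i-r_k,\bar g_i]$.
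\end{lemma}
\begin{proof}
Each round trains at most one predictor. We may therefore give each predictor its own independent copy of $\rho$ without changing the law of the process. Order the predictors by listing the base predictors in decreasing order of scale, followed by the teams in increasing order of level. Condition on the noise, the coins, and the tables of the predictors of larger base scale or lower level than a given one. By (P1), the training features of the given predictor are then fixed at all times, and they are admissible.

Say that a predictor \emph{fails} if, in some round $t$, all its training features have CTR at most $\nu$ but its answer on some $x_{t,i}$ is off by more than $\alpha\nu$. By (P3) this has probability at most $(nT)^{-4}$. There are at most $L(2KM+1)\le T$ predictors. Let $\mathcal E'$ be the event that none fails.

On $\mathcal E'$, an agent reaches the base predictor of scale $\nu$ only if its CTR is at most $\nu$. This is trivial for $\nu=1$. Inductively, an answer below $\nu/4$ implies a CTR below $\nu/4+\nu/8\le\nu/2$. Hence every predictor is trained only on CTRs that are at most its scale, and all answers are accurate. An answer of at least $\nu/4$ implies a CTR of at least $\nu/8$, so $\tilde\mu_i\le\nu_i\le8\tilde\mu_i$. Finally, with $\alpha=r_k/32$,
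\[
\tilde\mu_i\ \ge\ \max\{\hat\mu-\alpha\nu_i,\varepsilon\}\ \ge\ \tilde\mu_i-2\alpha\nu_i\ \ge\ \tilde\mu_i(1-r_k/2)\ \ge\ \tilde\mu_ie^{-r_k}.\qedhere
\]
\end{proof}

In a non-calibration round, let $\kappa$ be the lowest level at which some team has a request, with $\kappa=K+1$ if there is none.

\begin{lemma}\label{lem:gap}
On $\mathcal E\cap\mathcal E'$, the following hold in every non-calibration round, for every $k\in\{1,\dots,K\}$.
\begin{enumerate}
\item Every agent $i$ that Explore or Cross-check can show at level $k$ has $\Delta_i\le2Mw_{\min(k,\kappa)}$.
\item If a team of level $\kappa\le K$ requests $R$, then $W\le e\,\nu_R$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:acc}, $g_0\le g^c_1\le\dots\le g^c_K\le\bar g$. Let $i^*$ have $\Delta_{i^*}=0$. For any $g\le\bar g$,
\begin{equation}\label{eq:deficit}
\Delta_i\le(\bar g_{i^*}-g_{i^*})+(\text{deficit of $i$ in }\beta+g).
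\end{equation}

We first show by induction on $u<\kappa$ that, in both chains,
\begin{equation}\label{eq:ind}
\Delta_i\le w_u/4\quad\Longrightarrow\quad g^c_{u,i}\ge\bar g_i-r_u .
\end{equation}
The case $u=0$ is Lemma~\ref{lem:acc}. Let $u\ge1$ and $\Delta_i\le w_u/4$. By induction, the deficit of $i$ in $\beta+g^c_{u-1}$ is at most $w_u/4+r_{u-1}\le w_u/2$. On $\mathcal E$, some copy $m$ has $\xi_i^{c,u,m}\ge-\frac1{32}$, and all its noise coordinates are at most $\frac1{32}$. So $i$ is in the window of team $(c,u,m)$. That team has no request, so it gives a bound of at least $\bar g_i-r_u$. The upper end of \eqref{eq:clip} is at least $\bar g_i$, and \eqref{eq:ind} follows.

Next, no level $u<\kappa$ is flagged. An agent with deficit at most $w_u/16$ in $\hat y^u+g^c_u$ has deficit at most $w_u/8$ in $\beta+g^c_u$. By \eqref{eq:deficit} and \eqref{eq:ind} it has $\Delta_i\le w_u/4$, so both of its scores lie in $[\bar g_i-r_u,\bar g_i]$. Thus $\sigma\ge\kappa$.

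Now put $u=\min(k,\kappa)$. On $\mathcal E$, an agent in the window of a level-$k$ team has deficit at most $(M+2)w_k$ in $\beta+g^c_{k-1}$. Therefore $\Delta_i\le r_{u-1}+(M+2)w_k\le2Mw_u$, which covers Explore. Cross-check uses a stage $j\ge u-1$, so $w_{j+1}\le w_u$ and $h\ge u-2$. Claim~\ref{cl:sparse}(a) and \eqref{eq:deficit} then give $\Delta_i\le r_{u-2}+w_u\le2w_u$. This proves part 1.

For part 2, the window bound with $k=\kappa$ gives $\Delta_R\le2M/\Gamma\le1$. Hence $W\le e\,\tilde\mu_R\le e\,\nu_R$.
\end{proof}

\begin{theorem}\label{thm:regret}
Suppose that $\mathcal F$ has predictors of complexity $D$. For every $f\in\mathcal F$, every fixed feature sequence and every $b\in[0,1]^n$, \emph{TwinLCB} has $\Reg_T=O(L^{11}\sqrt{DT})$, with an absolute implied constant.
\end{theorem}
\begin{proof}
Lottery rounds and the complement of $\mathcal E\cap\mathcal E'$ contribute $O(1)$. By (P2) and \eqref{eq:K}, the number of calibration rounds is at most
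\[
\sum_\nu\frac{1024D}{r_0^2\nu}=O(\Gamma^4D/\varepsilon)=O(\Gamma^2\sqrt{DT}).
\]
The terms $\varepsilon+1/T$ in \eqref{eq:round} contribute $O(\Gamma^3\sqrt{DT})$.

Consider any remaining round, with drawn level $k$. By Lemma~\ref{lem:gap},
\[
W\Delta_{I_t}\le2Mw_k+2eM\sum_{\text{teams $(c,u,m)$ with a request $R$}}w_u\nu_R .
\]
The expectation of the first term, summed over all rounds, is at most $2MKTw_K=O(L^2\Gamma^3\sqrt{DT})$.

For the second term, fix a team of level $u$ and a scale $\nu$. Let $N$ count the rounds in which the team requests an agent of scale $\nu$. Requests are determined before the coins of the round are drawn. In each such round the corresponding predictor is trained with conditional probability
\[
\Big(1-\frac1T\Big)\,q_u\cdot\frac12\cdot\frac1{2M}\cdot\frac1{100}\ \ge\ \frac{q_u}{800M}.
\]
By (P2) it is trained at most $1024D/(r_u^2\nu)$ times. Consequently,
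\[
w_u\nu\,\E N=O\Big(\frac{MDw_u}{q_ur_u^2}\Big)=O\Big(\frac{MD\Gamma^4}{w_K}\Big)=O(M\Gamma^2\sqrt{DT}).
\]
There are at most $2KML$ such predictors, so the second term contributes $O(L^5\Gamma^2\sqrt{DT})$ in total. Since $\Gamma=O(L^3)$, the theorem follows.
\end{proof}

\subsection{Monotonicity of \emph{TwinLCB}}
We now make no assumption on the clicks or on the quality of the predictors. Fix the features, $\rho$, an agent $i$, the other bids, a non-calibration round $t$, and the coins of all earlier rounds.

Let $Y$ denote the collection of noisy bids, and let $p(\beta_i,Y)$ be the probability that $i$ is shown in round $t$ given $Y$. We write $\partial$ for the right derivative in $\beta_i$ \emph{with $Y$ held fixed}. By Claim~\ref{cl:dep}, this derivative acts only on the lottery, on the explicit $\beta$ in the soft auctions, and on $a((y_i-\beta_i)/w_k)$. In particular, $p$ is Lipschitz in $\beta_i$, uniformly in $Y$. The logarithm of the density of $Y$ is also Lipschitz in $\beta_i$. By dominated convergence, $\E\,p$ is continuous in $\beta_i$ and has right derivative
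\begin{equation}\label{eq:deriv}
\E[\partial p+pS],\qquad S=\sum_{c,k,m}S^{c,k,m},\qquad S^{c,k,m}=\frac{\psi(\xi_i^{c,k,m})}{w_k}.
\end{equation}
Here $\psi=-\varphi'/\varphi$ equals $M$ on the positive axis and $-1$ on the negative axis. The term $\partial p$ is the direct effect of the bid, and $pS$ is its effect through learning.

Each $S^{c,k,m}$ has mean zero. Hence $\E[ZS^{c,k,m}]=0$ for every bounded $Z$ that does not depend on $y^{c,k,m}$. The block sums $S^{c,k}=\sum_mS^{c,k,m}$ satisfy
\begin{equation}\label{eq:S}
|S^{c,k}|\le M^2/w_k,\qquad\sum_{u=1}^k|S^{c,u}|\le2M^2/w_k .
\end{equation}

Fix the drawn level $k$ and put $\ell=k-1$. Let $F$ be the probability, given $Y$, that Cross-check shows $i$. Let $Q^{c,m}$ be the probability, given $Y$, that Explore shows $i$ when it selects team $(c,k,m)$. Define
\[
H^c=\one\{P(\beta+g^c_\ell;w_k)_i=1\}.
\]
We will move the term $H^cS$ from the exploration step to the cross-check step, which has enough slack to absorb it.

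Call the values $P(\beta+g^c_h;w_{j+1})_i$, for $c\in\{1,2\}$ and $h\in\{j-1,j\}$, the \emph{components} of stage $j$. A component is \emph{fractional} if it lies in $(0,1)$. The stages $\min(\sigma,\ell),\dots,\ell$ are \emph{in use}. Thus $F$ is the average of their components, each with weight at least $1/(4K)$.

\begin{claim}\label{cl:agree}
Let $1\le j\le\ell$, and suppose that stages $j,\dots,\ell$ have no fractional component. Then all components of chain $c$ in these stages equal $H^c$. If, in addition, $j\le\sigma$ and $\mathcal E$ holds, then $H^1=H^2$.
\end{claim}
\begin{proof}
List the pairs of scores and widths used by chain $c$ in the order
\[
(g^c_{j-1},w_{j+1}),\ (g^c_j,w_{j+1}),\ (g^c_j,w_{j+2}),\ \dots,\ (g^c_\ell,w_{\ell+1}).
\]
Consecutive pairs have the same scores, or have a common width $w_{u+1}$ and scores that differ coordinatewise by amounts in $[0,r_{u-1}]$. Since $r_{u-1}\le w_{u+1}$, Claim~\ref{cl:sparse}(c) shows that all these components are equal. The last of them is $H^c$.

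For the second statement, put $u=j-1$ and compare the first components, which have width $w_{u+2}=4r_u$. If $u=0$, they coincide. Otherwise level $u$ is not flagged. On $\mathcal E$, every maximizer of $\beta+g^c_u$ has deficit at most $w_u/16$ in $\hat y^u+g^c_u$, so its two scores differ by at most $r_u$. Suppose that $H^1=1$, so that $i$ leads by $4r_u$ in $\beta+g^1_u$. If some $l\ne i$ maximized $\beta+g^2_u$, then $i$ would still lead $l$ by $2r_u$ in that vector, which is impossible. So $i$ maximizes $\beta+g^2_u$. Its component is therefore positive, and $H^2=1$. The other direction is symmetric.
\end{proof}

\begin{claim}\label{cl:cross}
With $G=F+(H^1+H^2)/2$, we have $\E[\partial F+GS]\ge-(nT)^{-3}$.
\end{claim}
\begin{proof}
By Claim~\ref{cl:dep}, $G$ does not depend on blocks above level $\ell$, so these contribute nothing to $\E[GS]$. For each block $(c,u)$ with $1\le u\le\ell$, define $Z^{c,u}\in[0,2]$ as follows.
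\begin{itemize}
\item If $\sigma\ge u$, let $Z^{c,u}=2H^{3-c}$.
\item If $\sigma<u$, start from the expression for $G$. Replace $H^c$, and every component of chain $c$ in stages $u,\dots,\ell$, by $P(\beta+g^c_{u-1};w_{u+1})_i$. Let $Z^{c,u}$ be the result.
\end{itemize}
The event $\{\sigma<u\}$, and the value of $\sigma$ on it, depend only on levels below $u$. In both cases $Z^{c,u}$ involves only the other chain and the levels below $u$. So it does not depend on block $(c,u)$, and
\[
\E[\partial F+GS]=\E\Big[\partial F+\sum_{c=1}^2\sum_{u=1}^\ell(G-Z^{c,u})S^{c,u}\Big].
\]

We bound the bracket pointwise. Let $u^*$ be the last stage in use that has a fractional component, with $u^*=0$ if there is none. On $\mathcal E$ we have $G=Z^{c,u}$ whenever $u>u^*$, for the following reasons. If $\sigma<u$, then stages $u,\dots,\ell$ are in use and have no fractional component. By Claim~\ref{cl:agree}, the replacements change nothing. If $\sigma\ge u$, then no stage in use has a fractional component. Claim~\ref{cl:agree} with $j=\min(\sigma,\ell)$ gives $F=H^1=H^2$, so $G=2H^{3-c}$.

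On $\mathcal E$, the double sum therefore vanishes if $u^*=0$. If $u^*\ge1$, its absolute value is at most $8M^2/w_{u^*}$ by \eqref{eq:S}, whereas Claim~\ref{cl:sparse}(b) gives
\[
\partial F\ge\frac1{4K}\cdot\frac1{2w_{u^*+1}}=\frac{\Gamma}{8Kw_{u^*}}\ge\frac{8M^2}{w_{u^*}} .
\]
Since $\partial F\ge0$ always, the bracket is nonnegative on $\mathcal E$. Off $\mathcal E$ it is at least $-8M^2/w_K\ge-8\sqrt T$. The claim now follows from \eqref{eq:E}.
\end{proof}

\begin{claim}\label{cl:explore}
For every $c$ and $m$, we have $\E[\partial Q^{c,m}+(Q^{c,m}-H^c)S]\ge-(nT)^{-3}$.
\end{claim}
\begin{proof}
Write $Q=Q^{c,m}$, $H=H^c$, $w=w_k$ and $\xi=\xi^{c,k,m}$. Condition throughout on the blocks $(c,u)$ with $u<k$. This fixes $H$ and the vector $s=(\beta+g^c_{k-1})/w$, and $Q$ then depends only on $\xi$. By \eqref{eq:S}, the conditioned blocks contribute to $S$ a fixed amount of absolute value at most $2M^2/(\Gamma w)\le1/(34w)$. The other teams contribute nothing in expectation, and $\E[H\psi(\xi_i)]=0$. Since $ne^{-M}/w\le(nT)^{-3}$, it suffices to prove
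\begin{equation}\label{eq:goal}
|\E Q-H|\le34\,\E[w\,\partial Q+Q\,\psi(\xi_i)]+ne^{-M}.
\end{equation}

\emph{Step 1: the right side.} Fix $\xi_j$ for $j\ne i$, and put $z=\xi_i$ and $\tau=\max_{j\ne i}(s_j+\xi_j)-s_i$. Apart from a null event, $i$ is the leader exactly when $z>\tau$. Hence
\[
Q=\one\{z>\tau\}+Q^+(z)-Q^-(z),
\]
where $Q^+$ is the probability that $i$ gains through its own request and $Q^-$ is the probability that it loses to another agent's request. Requests lie in the window, so:
\begin{itemize}
\item $Q^+(z)\in\{0,a(z)\}$, and it vanishes outside $[\tau-1,\tau]$;
\item $Q^-(z)\in[0,\bar a]$, and it vanishes outside $[\tau,\tau+1]$.
\end{itemize}
We assume nothing else about how requests depend on $z$. At fixed $Y$, only the factor $a(z)$ varies with $\beta_i$. Thus $w\,\partial Q=2Q^+(z)\one\{-1<z<0\}$ almost everywhere.

Put $\bar Q^\pm=\int Q^\pm\varphi$. We integrate the three parts of $w\,\partial Q+Q\psi$ against $\varphi$.
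\begin{itemize}
\item The indicator contributes $\int_\tau^\infty\psi\varphi=\varphi(\tau)$.
\item The factor multiplying $Q^+$ is at least $1$ for $z>-1$ and equals $-1$ for $z<-1$. The latter range meets $[\tau-1,\tau]$ only if $\tau<0$, and then $\varphi\le\varphi(\tau)$ on that interval. So $Q^+$ contributes at least $\bar Q^+-2\bar a\varphi(\tau)$.
\item The term $-Q^-\psi$ is negative only for $z>0$, which requires $\tau>-1$. In that case its integral is at least $-\bar a\varphi(\max\{\tau,0\})\ge-e\bar a\varphi(\tau)$.
\end{itemize}
Since $(2+e)\bar a<\frac12$, averaging over the other coordinates gives
\begin{equation}\label{eq:step1}
\E[w\,\partial Q+Q\,\psi(\xi_i)]\ge\E\bar Q^++\tfrac12\,\E\varphi(\tau).
\end{equation}

\emph{Step 2: the left side.} We have $\varphi\le e\varphi(\tau)$ on $[\tau,\tau+1]$, so $\bar Q^-\le\varphi(\tau)$. Therefore
\begin{equation}\label{eq:step2}
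|\E Q-H|\le\big|\Pr[\xi_i>\tau]-H\big|+\E\bar Q^++\E\varphi(\tau).
\end{equation}

Suppose that $H=1$. Then $s_i\ge s_j+1$ for all $j\ne i$, so $\Pr[\tau>0]\le ne^{-M}$. By \eqref{eq:tails}, $\Pr[\xi_i\le\tau]\le\E\varphi(\tau)+ne^{-M}$.

Suppose that $H=0$. Then $s_j-s_i>-1$ for some $j\ne i$. Condition on the noise of all agents other than $i$ and $j$. Either $\tau<-2$ is impossible, or $\tau$ agrees with $s_j-s_i+\xi_j$ whenever one of the two is at least $-2$. In the second case, \eqref{eq:tails} gives $\Pr[-2\le\tau\le-1]=(e-1)\Pr[\tau<-2]$. In both cases $\Pr[\tau\le0]\le2\Pr[-2\le\tau\le0]$. Since $\varphi\ge\frac18$ on $[-2,0]$, another use of \eqref{eq:tails} gives
\[
\Pr[\xi_i>\tau]\le\Pr[\tau\le0]+\E[\varphi(\tau)\one\{\tau>0\}]\le16\,\E\varphi(\tau).
\]

For either value of $H$, \eqref{eq:step2} yields $|\E Q-H|\le\E\bar Q^++17\,\E\varphi(\tau)+ne^{-M}$. Together with \eqref{eq:step1}, this proves \eqref{eq:goal}.
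\end{proof}

\begin{theorem}\label{thm:mono}
Let \emph{TwinLCB} be run with any selective predictors. For all features, all $\rho$, all $t$, all $i$ and all $b_{-i}$, the probability $\Pr[I_t=i]$ is nondecreasing in $b_i$. In particular, \emph{TwinLCB} is ex-post monotone.
\end{theorem}
\begin{proof}
Calibration rounds do not depend on the bids. In any other round, given that level $k$ is drawn, agent $i$ is shown with probability
\[
\frac12F+\frac1{4M}\sum_{c,m}Q^{c,m}.
\]
Add $\frac12$ times Claim~\ref{cl:cross} to $\frac1{4M}$ times the sum of Claim~\ref{cl:explore} over $c$ and $m$. The terms $H^cS$ cancel. Averaging over $k$, Explore and Cross-check together contribute at least $-(nT)^{-3}$ to \eqref{eq:deriv}.

The lottery does not depend on $Y$. It shows $i$ with probability $\pi=e^{\beta_i}/\sum_je^{\beta_j}$, and both $\pi$ and $1-\pi$ are at least $1/(nT)$. It therefore contributes $\pi(1-\pi)/T\ge1/(2nT^2)\ge(nT)^{-3}$.

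So $\E\,p$ is continuous with nonnegative right derivative, and hence nondecreasing in $\beta_i$. Averaging over the earlier coins preserves this, and $\beta_i$ is nondecreasing in $b_i$. Finally, the expected number of clicks of $i$ is $\sum_t\rho_{t,i}\Pr[I_t=i]$.
\end{proof}

\subsection{\emph{M-TwinLCB}: Game Theoretic Analysis}
The mechanism \emph{M-TwinLCB} applies the transformation of Theorem~\ref{thm:bks} to \emph{TwinLCB}, with $\delta=T^{-1/2}$. It never charges more than the bid for a click, and its rebates are at most $\sqrt T$ per click.

\begin{theorem}\label{thm:mech}
\emph{M-TwinLCB} is EPIC and EPIR. Suppose that the features are fixed in advance, the clicks are stochastic with $f\in\mathcal F$, and the predictors have complexity $D$. Then its expected welfare regret under truthful bidding is $O(\sqrt{DT}\ln^{11}(nT))$.
\end{theorem}
\begin{proof}
The first statement follows from Theorems~\ref{thm:bks} and~\ref{thm:mono}. For the second, let $i_t^*$ maximize $v_i\mu_{t,i}$. Since $\tilde b\le v$, Theorem~\ref{thm:regret} applied to $\tilde b$ gives
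\[
\E\sum_tv_{I_t}\mu_{t,I_t}\ \ge\ \E\sum_t\tilde b_{I_t}\mu_{t,I_t}\ \ge\ \sum_t\E[\tilde b_{i_t^*}]\,\mu_{t,i^*_t}-O(L^{11}\sqrt{DT}).
\]
As $\E\tilde b_i\ge(1-\delta)v_i$, resampling adds at most $\delta T=\sqrt T$ to the regret.
\end{proof}

Lemmas~\ref{lem:linear} and~\ref{lem:eluder} now give our main consequences.

\begin{corollary}\label{cor:main}
For fixed features and stochastic clicks, there is an EPIC and EPIR mechanism with expected welfare regret
\begin{enumerate}
\item $O(\sqrt{dT}\,\ln^{12}(nTB))$ in the shared linear model;
\item $O(\sqrt{\gamma T}\,\ln^{12}(nT))$ in a kernel model, with $\gamma$ as in Lemma~\ref{lem:linear};
\item $O(\sqrt{d_ET\ln(|\mathcal F|nT)}\,\ln^{11}(nT))$ for a finite class, with $d_E$ as in Lemma~\ref{lem:eluder}.
\end{enumerate}
\end{corollary}

Each round makes $O(nL^2)$ queries and at most one update. In the linear model, each of these takes $O(d^2)$ arithmetic operations.

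With equal bids, the problem is the ordinary linear contextual bandit, whose minimax regret is $\Omega(\sqrt{dT})$ for $d^2\le T$ \cite{Chu11}. In that range, the price of ex-post truthfulness in the shared linear model is therefore at most polylogarithmic.

The model of \cite{AJG20} is a special case. Stack the vectors $\theta_i$, and let $x_{t,i}$ contain the user's context in the $i$-th block and zeros elsewhere. If the $\|\theta_i\|$ are polynomially bounded, then after rescaling, part 1 gives regret $\tilde O(\sqrt{ndT})$. The hybrid model of \cite{LCLS10}, which has $d_0$ shared parameters and $d$ parameters per agent, likewise has regret $\tilde O(\sqrt{(d_0+nd)T})$. In each case the regret is governed by the number of unknown parameters.

\section{Conclusion}
We have shown that a single-slot auction can learn one click model for all advertisers, remain exactly ex-post truthful, and in the linear case lose only polylogarithmic factors relative to non-strategic learning. Truthfulness does not depend on the click model being correct.

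The result is theoretical. We have not optimized the constants or the power of the logarithm, and both are too large for practical use. Two further questions remain open. Our reduction needs predictors that can certify their answers, and we do not know whether the same holds for every CTR class that is learnable without incentives. We also do not know whether the dependence on $n$ remains polylogarithmic when there are several slots.

\end{document}
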